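\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hg}{\widehat g}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Two-Sample Test for Stochastic Block Models\\ with a Universal Gumbel Null Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks on the same $n$ nodes can be compared through the largest deviation over all node--community pairs. Fu, Keita and Hu stated a Gumbel null limit for such a statistic. They require dense networks, bounds on the community sizes and $K=o(n/\log^2n)$ communities, and their test needs exactly recovered labels. We show that their limit fails in part of this range. We then remove all four conditions by calibrating the deviations conditionally on the sum of the adjacency matrices, with ties broken at random. For every edge-probability matrix, every $K\le n$ and every label computed from that sum, the null law of the new statistic is within $C\log^2n/(n^2K^3)$ of the Gumbel law. Here $C$ is an absolute constant, and the rate is attained. Without tie-breaking, the original normalization is valid for $K=o(n/\log n)$ in the dense model. The test attains the exact detection constant for a change at one node--community pair, and the null distribution carries over to degree-corrected and weighted networks.

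\medskip\noindent
\textbf{Keywords:} Conditional inference; Extremal independence; Gumbel distribution; Sparse network; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

Network data often consist of groups of nodes that connect in similar ways, and the stochastic block model of Holland et al.\ (1983) is the standard description of this structure. It is specified by a label $g:[n]\to[K]$, where $[n]=\{1,\dots,n\}$, and a symmetric matrix $B\in[0,1]^{K\times K}$. Nodes $i\ne j$ are joined independently with probability $P_{ij}=B_{g(i)g(j)}$. When the same nodes are observed twice, one wants to know whether the model has changed.

Many two-sample tests are available. They use matrix norms (Ghoshdastidar et al., 2020; Auerbach, 2022), cycle counts (Jin et al., 2024) or estimated eigenspaces (Brahma et al., 2026). This article concerns tests of maximum type, which descend from the goodness-of-fit test of Hu et al.\ (2021) and allow many communities. Fu et al.\ (2022, Theorem 1) stated a Gumbel limit for a two-sample maximum entry-wise deviation under the following conditions:
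\begin{enumerate}
\item[(a)] the entries of $B$ are bounded away from $0$ and $1$, and its rows are distinct;
\item[(b)] all community sizes lie between $C_1n/K$ and $C_2n^2/(K^2\log^2n)$;
\item[(c)] $K=o(n/\log^2n)$.
\end{enumerate}
Their test also assumes that the estimated labels are exactly right with probability tending to one. No rate is given, and a bootstrap is used because convergence is slow. Wu \& Hu (2024) studied a maximum of studentized differences of the two adjacency matrices, again for dense networks. Using the resampling device of Wu et al.\ (2025), Wu \& Hu (2023) obtained a Gumbel limit when $n\min B_{uv}\to\infty$. They keep condition (b) and need $K=o\{(n/\log n)^c\}$ for some $c<1/2$. Both Fu et al.\ (2022) and Wu \& Hu (2023) leave the null distribution under degree correction open.

In this article, we construct a maximum entry-wise statistic whose Gumbel law needs none of these conditions, and we determine the exact order of its worst-case error. The error is $O(\log^2n/n^2)$ even for $K=1$, and the bound improves as $K$ grows. The statistic of Fu et al.\ (2022) has to be changed for this purpose: Proposition \ref{prop} shows that its type I error can tend to one under (a)--(c).

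We now state the problem. Let $\cX=(X_{ij})$ and $\cY=(Y_{ij})$ be symmetric adjacency matrices with zero diagonals. All entries above the diagonals are independent Bernoulli variables, with means $P^x_{ij}$ and $P^y_{ij}$. We test
\begin{equation}\label{eq:problem}
H_0:P^x=P^y\qquad\text{versus}\qquad H_1:P^x\ne P^y .
\end{equation}
This null hypothesis contains the block model hypothesis $(g_x,B_x)=(g_y,B_y)$.

Our procedure first clusters the nodes using $\cX+\cY$. It then applies the test of McNemar (1947) to each node--community pair and transforms the smallest $p$-value as in \v{S}id\'ak (1967). The underlying symmetry, that $X_{ij}$ and $Y_{ij}$ may be exchanged under $H_0$, was used by Auerbach (2022) to calibrate arbitrary network statistics by simulation. Our contribution is that the maximum has a single explicit null law, up to a very small error. The main tool is Lemma \ref{lem:key}, an extremal independence bound for random signs on an arbitrary graph. General bounds of this kind (Arratia et al., 1989; Isaev et al., 2021) involve dependence or mixing coefficients that must be controlled in each model. Ours involves neither the size nor the degrees of the graph.

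Section \ref{sec:method} defines the test and gives its null distribution and power. Section \ref{sec:ext} treats degree-corrected and weighted networks, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{A CONDITIONAL TWO-SAMPLE TEST FOR THE STOCHASTIC BLOCK MODEL}\label{sec:method}

Given a label $g:[n]\to[K]$ with $K\le n$, we call a pair $(i,v)\in[n]\times[K]$ a \emph{cell} and put $\cN_{iv}=g^{-1}(v)\setminus\{i\}$. There are $N=Kn$ cells, and empty classes are allowed. Let
\[
G(y)=\exp\Big\{-\frac{1}{2\sqrt\pi}e^{-y/2}\Big\},\qquad Q_{1-\alpha}=G^{-1}(1-\alpha).
\]
When $g_x=g_y=g$, the deviation of Fu et al.\ (2022) at a cell with $g(i)=u$ is
\[
\tilde\rho_{iv}=\frac1{\sqrt{2|\cN_{iv}|}}\sum_{j\in\cN_{iv}}\Bigg[\frac{X_{ij}-\widehat B^y_{uv}}{\{\widehat B^y_{uv}(1-\widehat B^y_{uv})\}^{1/2}}+\frac{Y_{ij}-\widehat B^x_{uv}}{\{\widehat B^x_{uv}(1-\widehat B^x_{uv})\}^{1/2}}\Bigg],
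\]
where $\widehat B^x$ and $\widehat B^y$ are the observed block densities. Their Theorem 1 asserts that $\widetilde T_n=\max\tilde\rho_{iv}^2-2\log(2N)+\log\log(2N)$ has null limit $G$ under (a)--(c).

\begin{proposition}\label{prop}
Let all communities have size $b$, where $b/\log^2n\to\infty$ and $b/\log^3n\to0$. In both networks let $B_{uu}=1/2$ and $B_{uv}=1/4$ for $u\ne v$. Then (a)--(c) hold, but $\widetilde T_n\to\infty$ in probability, even with the true label.
\end{proposition}

The cause is Cram\'er's skewness term. The moderate deviation lemma used in their proof requires $\log n=o(b^{1/3})$, which (c) does not imply. We therefore work with differences, as Wu \& Hu (2024) do, and replace estimation of $B$ by conditioning.

Call a label $\hg:[n]\to[K]$ \emph{pooled} if it is a function of $\cX+\cY$ and, possibly, of random numbers independent of the data. Let $\cF$ be the $\sigma$-field generated by these inputs. The output of any clustering algorithm run on $\cX+\cY$ is pooled, and so is any fixed label. For the cells of $\hg$, define
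\[
D_{iv}=\sum_{j\in\cN_{iv}}(X_{ij}-Y_{ij}),\qquad m_{iv}=\sum_{j\in\cN_{iv}}|X_{ij}-Y_{ij}|.
\]
For $|z|\le1$, let
\begin{equation}\label{eq:psi}
\psi(z)=(1+z)\log(1+z)+(1-z)\log(1-z)=\sum_{k\ge1}\frac{z^{2k}}{k(2k-1)}.
\end{equation}
Our entry-wise deviation is the signed root of the conditional likelihood ratio statistic,
\[
\rho_{iv}=\sgn(D_{iv})\sqrt{m_{iv}\,\psi(D_{iv}/m_{iv})},
\]
with $\rho_{iv}=0$ if $m_{iv}=0$. We set
\[
L_n=\max_{i,v}|\rho_{iv}|,\qquad T_n=L_n^2-2\log(2Kn)+\log\log(2Kn).
\]

When the counts are small, discreteness must also be removed. Let $S_m$ be a sum of $m$ independent uniform signs, and let $\xi_{iv}$ be uniform variables on $(0,1)$, independent of each other and of everything else. Put
\begin{equation}\label{eq:U}
U_{iv}=\bbP\{|S_m|>d\}+\xi_{iv}\bbP\{|S_m|=d\}\quad\text{at }m=m_{iv},\ d=|D_{iv}|.
\end{equation}
This is the usual randomized $p$-value of $|\rho_{iv}|$. The calibrated statistic is
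\[
T_n^*=\max_{i,v}\Big[-2\log\big\{-2\sqrt\pi\,Kn\log(1-U_{iv})\big\}\Big].
\]
We reject $H_0$ when $T_n^*>Q_{1-\alpha}$, and we use $T_n$ in the same way.

\subsection{The Asymptotic Null Distribution}

Our main theorem makes no assumption on the common edge-probability matrix or on the accuracy of the label.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le K\le n$, let $\hg$ be any pooled label, and suppose that $H_0$ holds.
\begin{enumerate}
\item[(i)] Almost surely,
\begin{equation}\label{eq:main}
\sup_{y\in\mathbb R}\big|\bbP\{T_n^*\le y\mid\cF\}-G(y)\big|\le C\,\frac{\log^2n}{n^2K^3}.
\end{equation}
\item[(ii)] For $0<\alpha<1$ and $\lambda_\alpha=-\log(1-\alpha)$,
\[
\alpha-\lambda_\alpha^3/6\le\bbP\{T_n^*>Q_{1-\alpha}\mid\cF\}\le\lambda_\alpha .
\]
\item[(iii)] For all large $n$ and every $K\le n$, there are a null model and a fixed label for which $\sup_y|\bbP\{T_n^*\le y\}-G(y)|\ge c\log^2n/(n^2K^3)$.
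\end{enumerate}
\end{theorem}

Since (i) and (ii) are conditional statements, $K$ may itself be chosen from $\cX+\cY$. They cover networks of bounded degree, communities of bounded size, and models whose communities cannot be recovered. By (ii), the size at nominal level $0.05$ lies in $[0.0499,0.0513]$ for every $n$. Replacing every $\xi_{iv}$ by $1$ gives a nonrandomized test whose size is no larger.

Labels estimated from $\cX$ or $\cY$ alone are covered under the exact recovery assumption of Fu et al.\ (2022). Indeed, for any estimator $\hg$ and fixed label $g$, the unconditional form of \eqref{eq:main} holds with $\bbP\{\hg\ne g\}$ added on the right. Here and below, labels that differ by a permutation of $[K]$ are regarded as equal.

We next consider the statistic without tie-breaking. Let $\pi_m(x)=\bbP\{m\psi(S_m/m)>x^2\}$ and $\pi_0(x)=0$.

\begin{theorem}\label{thm:det}
Under $H_0$, for every pooled label and every $x\ge3$,
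\begin{equation}\label{eq:product}
\Big|\bbP\{L_n\le x\mid\cF\}-\prod_{i,v}\{1-\pi_{m_{iv}}(x)\}\Big|\le Cx^4e^{-x^2}.
\end{equation}
If $\min_{i,v}m_{iv}/\log n\to\infty$ in probability, then $\bbP\{T_n\le y\}\to G(y)$ for every $y$.
\end{theorem}

The last condition involves only observed counts. In terms of the model, it gives the following result.

\begin{corollary}\label{cor:sbm}
Let $P^x=P^y=P$, let $g$ be a fixed label, and let $\hg$ be any estimator with $\bbP\{\hg=g\}\to1$. If the cells of $g$ satisfy
\begin{equation}\label{eq:cond}
\min_{i,v}\frac1{\log n}\sum_{j\in\cN_{iv}}P_{ij}(1-P_{ij})\to\infty,
\end{equation}
then $\bbP\{T_n\le y\}\to G(y)$ for every $y$.
\end{corollary}

Under (a) and the lower bound in (b), condition \eqref{eq:cond} holds whenever $K=o(n/\log n)$. If the entries of $B$ are instead of order $r_n\to0$, it holds whenever $K=o(nr_n/\log n)$. The dense range cannot be extended to $K=O(n/\log n)$. If no community has more than $\log n$ nodes, then $L_n^2\le(2\log2)\log n$, and so $T_n\to-\infty$.

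\subsection{The Asymptotic Power}

For a node $i$ and a set $\cN\subset[n]\setminus\{i\}$, put
\[
\mu^+=\sum_{j\in\cN}P^x_{ij}(1-P^y_{ij}),\qquad \mu^-=\sum_{j\in\cN}P^y_{ij}(1-P^x_{ij}),\qquad\mu=\mu^++\mu^-.
\]
The population version of the squared deviation is $\Delta(i,\cN)=\mu\,\psi\{(\mu^+-\mu^-)/\mu\}$, taken to be zero if $\mu=0$. For a label $g$, let $\Delta(g)=\max_{i,v}\Delta(i,\cN_{iv})$.

\begin{theorem}\label{thm:power}
Let $P^x,P^y$ be arbitrary, let $g:[n]\to[K]$ be fixed, and compute the statistics from any estimator $\hg:[n]\to[K]$. If $\Delta(g)>2\log(2N/\alpha)$, then
\[
\bbP\{T_n^*\le Q_{1-\alpha}\}\le\frac{4}{\big\{\sqrt{\Delta(g)}-\sqrt{2\log(2N/\alpha)}\big\}^2}+\bbP\{\hg\ne g\}.
\]
If $\sqrt{\Delta(g)}-\sqrt{2\log N}\to\infty$ and $\bbP\{\hg=g\}\to1$, then the tests based on $T_n^*$ and $T_n$ both have power tending to one.
\end{theorem}

Since $\psi(z)\ge z^2$ and $\mu\le|\cN|$,
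\[
\Delta(i,\cN)\ge\frac1{|\cN|}\Big\{\sum_{j\in\cN}(P^x_{ij}-P^y_{ij})\Big\}^2 .
\]
Assumption 3 of Fu et al.\ (2022) therefore implies $\Delta(g_x)/\log n\to\infty$. Theorem \ref{thm:power} needs only $\Delta(g_x)\ge(2+\epsilon)\log N$ for a fixed $\epsilon>0$, and it allows any sparsity.

Under some alternatives the communities are visible in $\cX$ and $\cY$ but not in their sum. The separate networks can then be used without adding any assumption under $H_0$. For each $i$, let $\hg^{(i)}$ be any partition of the other nodes, computed from $\cX$ and $\cY$ with node $i$ deleted. Let $\rho'_{iv}$ be the deviation of node $i$ over the $v$th class $\cN'_{iv}$ of $\hg^{(i)}$.

\begin{corollary}\label{cor:loo}
Compute $T_n^*$ from a pooled label with nonrandom $K$, and reject when $T_n^*>Q_{1-\alpha}$ or $\max_{i,v}|\rho'_{iv}|^2>14\log n$. Under every null model, the rejection probability is within $C\log^2n/(n^2K^3)$ of $\alpha$. The power tends to one if there is a node $i$ with $\bbP\{\max_v\Delta(i,\cN'_{iv})\ge15\log n\}\to1$.
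\end{corollary}

We now show that the constant $2$ in Theorem \ref{thm:power} is optimal. Fix a matrix $P$, a label $g$ and a constant $\kappa>0$, and put $\sigma_{iv}^2=\sum_{j\in\cN_{iv}}P_{ij}(1-P_{ij})$. Suppose that $\min\sigma^2_{iv}\ge\kappa\log N/(4\log2)$. Then there are numbers $z_{iv}\in(0,1]$ with
\[
2\sigma_{iv}^2\psi(z_{iv})=\kappa\log N .
\]
Let $\bbP_0$ be the law with $P^x=P^y=P$. Let $\bbP_{iv}$ be the law that differs from $\bbP_0$ only at the pairs $\{i,j\}$ with $j\in\cN_{iv}$, where
\[
P^x_{ij}=P_{ij}+\delta_{ij},\qquad P^y_{ij}=P_{ij}-\delta_{ij},\qquad\delta_{ij}=z_{iv}P_{ij}(1-P_{ij}).
\]
If $P$ is a block model with label $g$, these are block models in which node $i$ forms a community of its own.

\begin{theorem}\label{thm:lower}
If $\kappa<2$, every sequence of tests $\phi_n$, even with $P$ and $g$ known, satisfies $\min_{i,v}\bbE_{iv}\phi_n\le\bbE_0\phi_n+o(1)$. If $\max\delta_{ij}\to0$, then $\Delta(g)=\{\kappa+o(1)\}\log N$ under $\bbP_{iv}$, uniformly in $(i,v)$. In that case, for $\kappa>2$, the tests based on $T_n^*$ and $T_n$ with label $g$ have minimum power tending to one.
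\end{theorem}

\section{EXTENSION}\label{sec:ext}

The degree-corrected model of Karrer \& Newman (2011) has $P_{ij}=\theta_i\theta_jB_{g(i)g(j)}$. The difficulty in earlier work was the dependence created by estimating $\theta$. Our statistics use no such estimate, and the hypothesis $(g_x,B_x,\theta_x)=(g_y,B_y,\theta_y)$ is a case of \eqref{eq:problem}. Hence Theorem \ref{thm:main} holds for arbitrary unknown degree parameters. If the $P_{ij}$ are bounded away from one, condition \eqref{eq:cond} becomes
\[
\min_{i,v}\frac{\theta_iB_{g(i)v}}{\log n}\sum_{j\in\cN_{iv}}\theta_j\to\infty .
\]

The result also allows edge weights, dependence between the two networks, and other deviations. Suppose that the vectors $(X_{ij},Y_{ij})\in\mathbb R^2$, $i<j$, are independent. Let $H_0'$ state that $(X_{ij},Y_{ij})$ and $(Y_{ij},X_{ij})$ have the same law for every pair. Enlarge $\cF$ by the variables $|X_{ij}-Y_{ij}|$, and let $\hg$ be $\cF$-measurable. For each cell choose, in an $\cF$-measurable way, a real function with $\varphi_{iv}(-w)=\varphi_{iv}(w)$. Define $U_{iv}$ as in \eqref{eq:U}, using the statistic $\varphi_{iv}\{(X_{ij}-Y_{ij})_{j\in\cN_{iv}}\}$ and its law under independent uniform sign changes of its arguments.

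\begin{theorem}\label{thm:ext}
Under $H_0'$, parts (i) and (ii) of Theorem \ref{thm:main} hold for every such choice, with the same constant $C$.
\end{theorem}

For example, the differences may be weighted by degree parameters estimated from $\cX+\cY$.

\section{DISCUSSION}\label{sec:disc}

After conditional calibration, the Gumbel law for the maximum entry-wise deviation follows from independence across node pairs and symmetry between the two samples. Density, community sizes and the accuracy of the label matter only for power.

Three limitations remain. First, in a cell with few discordant pairs, $U_{iv}$ is governed mainly by the tie-breaking variable. Such a cell does not distort the size, but it carries little evidence. Second, Theorem \ref{thm:lower} concerns changes confined to one cell, and tests that aggregate cells should do better against weak changes spread over the network. Third, our power results assume that a suitable partition can be estimated. It would be useful to know when this can be done efficiently for large $K$. This article is theoretical and reports no numerical experiments.

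\section{APPENDIX}

We first quote three known results. The first is a case of the generalized H\"older inequality, written for counting measure.

\begin{lemma}[Finner, 1992]\label{lem:finner}
Let $(V,E)$ be a finite simple graph, and let $E_a$ be the set of edges at $a\in V$. For nonnegative functions $\phi_a$ on the subsets of $E_a$,
\[
\sum_{F\subset E}\prod_{a\in V}\phi_a(F\cap E_a)\le\prod_{a\in V}\Big\{\sum_{J\subset E_a}\phi_a(J)^2\Big\}^{1/2}.
\]
\end{lemma}

For a function $f$ of finitely many independent uniform signs $\varepsilon_e$, write $\widehat f(J)=\bbE(f\prod_{e\in J}\varepsilon_e)$.

\begin{lemma}[Bonami, 1970; see O'Donnell, 2014, Chapters 9--10]\label{lem:hyper}
For $0\le\eta\le1$, $\sum_J\eta^{|J|}\widehat f(J)^2\le(\bbE|f|^{1+\eta})^{2/(1+\eta)}$.
\end{lemma}

Let $\bar\Phi$ be the standard normal upper tail, and let $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

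\begin{lemma}[Zubkov \& Serov, 2013]\label{lem:zs}
Let $W\sim\mathrm{Bin}(m,p)$ with $0<p<1$, and put $r_k=\sgn(k-mp)\sqrt{2m\kl(k/m,p)}$. For $1\le k\le m-1$,
\[
\bbP\{W\ge k+1\}\le\bar\Phi(r_k)\le\bbP\{W\ge k\}.
\]
\end{lemma}

We also use Chernoff's bound $\bbP\{|S_m|\ge d\}\le2e^{-m\psi(d/m)/2}$, $0\le d\le m$. It gives
\begin{equation}\label{eq:chernoff}
U_{iv}\le2e^{-\rho_{iv}^2/2},\qquad\pi_m(x)\le2e^{-x^2/2}.
\end{equation}
Finally, for $x_N(y)=\{y+2\log(2N)-\log\log(2N)\}^{1/2}$, Mills' ratio gives
\begin{equation}\label{eq:mills}
2N\bar\Phi(x_N(y))\to\frac{e^{-y/2}}{2\sqrt\pi}\qquad(N\to\infty).
\end{equation}

\subsection{An Extremal Independence Lemma}

Let $(V,E)$ be a finite simple graph whose edges carry independent uniform signs $\varepsilon_e$. For each $a\in V$, let $f_a:\{-1,1\}^{E_a}\to[0,1]$ be \emph{even}, meaning that $f_a(-\varepsilon)=f_a(\varepsilon)$. Suppose that $t_a=\bbE f_a\le t$ for all $a$, where $0<t\le1/4$. Put
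\[
\ell=\log(1/t),\qquad\Pi=\prod_a(1-t_a),\qquad h_a(J)=\frac{\widehat f_a(J)}{1-t_a}.
\]
For $F\subset E$, let $V(F)$ be the set of endpoints of its edges, and let $w(F)=\prod_{a\in V(F)}h_a(F\cap E_a)$. Let $\tau$ be the sum of $w(F)$ over all triangles $F$, and let $V_\triangle$ be the set of vertices that lie in a triangle.

\begin{lemma}\label{lem:key}
We have
\begin{equation}\label{eq:key}
|\tau|\le14\,t^2\ell^2\sum_{a\in V_\triangle}t_a,\qquad\Big|\bbE\prod_a(1-f_a)-\Pi(1-\tau)\Big|\le Ct^3\ell^{12}.
\end{equation}
In particular, $|\bbE\prod_a(1-f_a)-\Pi|\le Ct^2\ell^2$.
\end{lemma}

\begin{proof}
Put $\lambda=\sum_at_a$, so that $\Pi\le e^{-\lambda}$. The last assertion follows from \eqref{eq:key}, because $\lambda e^{-\lambda}$ and $t\ell^{10}$ are bounded.

\emph{Step 1: expansion.} Expand each $1-f_a$ in monomials. A product of monomials, one for each vertex, has nonzero mean exactly when each edge is selected at both of its endpoints or at neither. Hence
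\begin{equation}\label{eq:expand}
\bbE\prod_a(1-f_a)=\Pi\sum_{F\subset E}(-1)^{|V(F)|}w(F).
\end{equation}
Since $f_a$ is even, $h_a(J)=0$ for odd $|J|$. Thus only sets $F$ in which all degrees are even contribute, as in the high-temperature expansion of van der Waerden (1941).

We need three bounds on the coefficients:
\begin{equation}\label{eq:coef}
|h_a(J)|\le2t,\qquad\sum_{J\ne\emptyset}h_a(J)^2\le\frac43t_a,\qquad\sum_{J\ne\emptyset}\ell^{-|J|}h_a(J)^2\le14\,t\,t_a .
\end{equation}
The first holds because $f_a\ge0$. The second follows from Parseval's identity and $\Var f_a\le t_a(1-t_a)$. For the third, note that $\ell>1$. Lemma \ref{lem:hyper} with $\eta=1/\ell$ bounds the sum by
\[
\tfrac{16}9\,t_a^{2\ell/(\ell+1)}\le\tfrac{16}9\,t_a\,t^{(\ell-1)/(\ell+1)}\le\tfrac{16}9e^2\,t\,t_a .
\]

\emph{Step 2: triangles.} For a triangle $F$, bound one factor of $w(F)$ by $2t$ and apply $2|xy|\le x^2+y^2$ to the other two. This gives $|w(F)|\le t\sum_{a\in V(F)}h_a(F\cap E_a)^2$. Two edges at a vertex lie in at most one triangle. By \eqref{eq:coef},
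\begin{equation}\label{eq:tri}
\bar\tau:=\sum_{F\text{ a triangle}}|w(F)|\le t\sum_{a\in V_\triangle}\sum_{|J|=2}h_a(J)^2\le14\,t^2\ell^2\sum_{a\in V_\triangle}t_a .
\end{equation}
This proves the first inequality in \eqref{eq:key} and shows that $\Pi|\tau|\le C$. It therefore suffices to prove the second inequality for $t$ below a small absolute constant.

\emph{Step 3: weighted sums.} For a nonnegative sequence $\omega(1),\omega(2),\dots$, put
\[
\phi_a(\emptyset)=1,\qquad\phi_a(J)=\omega(|J|)\,|h_a(J)|\quad(J\ne\emptyset),\qquad w_\omega(F)=\prod_a\phi_a(F\cap E_a).
\]
Assume that
\begin{equation}\label{eq:w1}
\sum_{J\ne\emptyset}\phi_a(J)^2\le\tfrac32t_a\quad\text{for all }a.
\end{equation}
Then Lemma \ref{lem:finner} gives
\begin{equation}\label{eq:all}
\Pi\sum_Fw_\omega(F)\le e^{-\lambda}e^{3\lambda/4}\le1 .
\end{equation}
Assume also that, for some $\gamma>0$,
\begin{equation}\label{eq:w2}
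\sum_J|J|^2\phi_a(J)^2\le\gamma t_a\quad\text{for all }a.
\end{equation}
An $r$-path is a path on $r$ distinct vertices. We claim that, for $r\ge3$,
\begin{equation}\label{eq:path}
\Pi\sum_{F\text{ containing an }r\text{-path}}w_\omega(F)\le2\gamma^{r/2}t^{r/2-1}.
\end{equation}

To prove this, put $\zeta_a(I)=\{\sum_{J\supset I}\phi_a(J)^2\}^{1/2}$ and fix an $r$-path $H$. Lemma \ref{lem:finner}, applied to the functions $\phi_a(J)\mathbf 1\{J\supset H\cap E_a\}$, gives
\[
\sum_{F\supset H}w_\omega(F)\le e^{3\lambda/4}\prod_{a\in V(H)}\zeta_a(H\cap E_a).
\]
To sum over $H$, we index vectors and matrices by the ordered pairs $(a,b)$ of adjacent vertices. Let $q$ be the vector with entries $q(a,b)=\zeta_a(\{ab\})$. Let $R$ be the permutation matrix exchanging $(a,b)$ and $(b,a)$. Let $M$ have entry $\zeta_a(\{ab,ab'\})$ in position $((a,b),(a,b'))$ for $b\ne b'$, and zeros elsewhere. Every $r$-path supplies a term in the expansion of $q^\top R(MR)^{r-2}q$, and all terms are nonnegative. Therefore
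\[
\sum_H\prod_{a\in V(H)}\zeta_a(H\cap E_a)\le q^\top R(MR)^{r-2}q\le\|q\|_2^2\,\|M\|_{\rm op}^{r-2}.
\]
By \eqref{eq:w2}, $\|q\|_2^2=\sum_a\sum_J|J|\phi_a(J)^2\le\gamma\lambda$. The matrix $M$ is block diagonal, and the block of $a$ has squared Frobenius norm $\sum_J|J|(|J|-1)\phi_a(J)^2\le\gamma t$. So the left side of \eqref{eq:path} is at most $\lambda e^{-\lambda/4}\gamma(\gamma t)^{r/2-1}$. Since $\lambda e^{-\lambda/4}\le2$, the claim follows.

\emph{Step 4: the remainder.} The empty set and the triangles contribute $\Pi(1-\tau)$ to \eqref{eq:expand}. Every other $F$ with even degrees lies in at least one of the following four classes. We bound $\Pi\sum|w(F)|$ over each class.

(A) \emph{$|V(F)|>60\ell$.} Take $\omega(k)^2=9/8$. Then \eqref{eq:w1} follows from \eqref{eq:coef}. By \eqref{eq:all}, the class contributes at most $(9/8)^{-30\ell}\le t^3$.

(B) \emph{$|V(F)|\le60\ell$ and $F$ contains an $8$-path.} The graph is simple, so all degrees in $F$ are at most $60\ell$. Take $\omega(k)=\mathbf 1\{k\le60\ell\}$, so that $w_\omega(F)=|w(F)|$ on this class. By \eqref{eq:coef}, conditions \eqref{eq:w1} and \eqref{eq:w2} hold with $\gamma=2(60\ell)^2$. By \eqref{eq:path} with $r=8$, the class contributes at most $C\ell^8t^3$.

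(C) \emph{$F$ contains a $4$-path but no $8$-path.} A graph on $k$ vertices with no $8$-path has at most $3k$ edges (Erd\H{o}s \& Gallai, 1959). Take $\omega(k)^2=(4\ell)^{6-k}$. On this class,
\[
w_\omega(F)=(4\ell)^{3|V(F)|-|F|}|w(F)|\ge|w(F)|.
\]
Since $k^2\le4^k$, the last bound in \eqref{eq:coef} gives \eqref{eq:w2} with $\gamma=14(4\ell)^6t$. For small $t$ we have $\gamma\le3/2$, which also gives \eqref{eq:w1}. By \eqref{eq:path} with $r=4$, the class contributes at most $2\gamma^2t=C\ell^{12}t^3$.

(D) \emph{$F$ contains no $4$-path.} Each component of $F$ has even degrees, so it contains a cycle. The cycle must be a triangle, and any further vertex in the component would create a $4$-path. Hence $F$ is a union of at least two vertex-disjoint triangles, and $w(F)$ is the product of their weights. By \eqref{eq:tri}, $\bar\tau\le14t^2\ell^2\lambda\le\lambda/2$ for small $t$. The class contributes at most $e^{-\lambda}\bar\tau^2e^{\bar\tau}\le Ct^4\ell^4$.

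Adding the four bounds proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:ext}}

Condition on $\cF$. This fixes $\hg$ and the set of discordant pairs, that is, the pairs with $X_{ij}\ne Y_{ij}$. Under $H_0$ or $H_0'$, exchanging $X_{ij}$ and $Y_{ij}$ on any fixed set of pairs preserves the joint law and leaves the generators of $\cF$ unchanged. So the signs $\varepsilon_{ij}=\sgn(X_{ij}-Y_{ij})$ of the discordant pairs are conditionally independent and uniform.

Define a graph on the $N$ cells by letting each discordant pair $\{i,j\}$ be an edge between $(i,\hg(j))$ and $(j,\hg(i))$. The two endpoints are distinct and determine the pair, so the graph is simple. The edges at $(i,v)$ are exactly the discordant pairs $\{i,j\}$ with $j\in\cN_{iv}$.

Give the cell $(i,v)$ the type $(\hg(i),v)$. Every edge joins a type $(u,v)$ to the type $(v,u)$. Hence a cell in a triangle has $v=\hg(i)$, and $|V_\triangle|\le n$.

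Fix $y$, and define $s\in(0,1)$ by $(1-s)^N=G(y)$. Then $T_n^*\le y$ if and only if $U_a\ge s$ for every cell $a$. Put $f_a=\bbP\{U_a<s\mid\cF,\varepsilon\}$, which is an even function of the signs at $a$. Its conditional mean is $s$, because a randomized $p$-value is uniform. Since the $\xi_a$ are independent,
\[
Z(s):=\bbP\{T_n^*\le y\mid\cF\}=\bbE\Big\{\prod_a(1-f_a)\Bigm|\cF\Big\}.
\]

\emph{Part (i).} We may assume that $n$ is large, so that $s_1=3\log N/N\le1/4$. For $s\le s_1$, apply Lemma \ref{lem:key} with $t_a=s$ and $t=\max(s,1/N)$. Then $\ell\le\log N\le2\log n$ and $e^{-Ns}t^3\le C/N^3$. Hence
\[
|Z(s)-(1-s)^N|\le14e^{-Ns}nt^3\ell^2+Ct^3\ell^{12}\le C\,\frac{n\log^2n+\log^{15}n}{N^3}\le C\,\frac{n\log^2n}{N^3}.
\]
Both $Z(s)$ and $(1-s)^N$ are nonnegative and nonincreasing in $s$, and $(1-s_1)^N\le N^{-3}$. So for $s>s_1$ both are at most $Cn\log^2n/N^3$. Since $N=Kn$, this proves \eqref{eq:main}.

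\emph{Part (ii).} Two cells share at most one edge, and $\widehat f_a(J)=0$ when $|J|=1$. So the events $\{U_a<s\}$ are pairwise independent given $\cF$. Take $y=Q_{1-\alpha}$, so that $Ns\le\lambda_\alpha$. By the Bonferroni inequalities, the rejection probability lies between $Ns-\binom N2s^2$ and $Ns$. Moreover,
\[
\alpha=1-(1-s)^N\le Ns-\tbinom N2s^2+\tbinom N3s^3\le Ns-\tbinom N2s^2+\lambda_\alpha^3/6 .
\]
This proves (ii). The arguments so far also prove Theorem \ref{thm:ext}.

\emph{Part (iii).} Let $b=\lfloor\log_2n\rfloor$, and take $\lfloor n/b\rfloor$ disjoint groups of $b$ nodes. Put $P_{ij}=1/2$ within groups and $P_{ij}=0$ otherwise. Take any fixed label that is constant on each group, and let $s=1/N$.

A cell of degree $m\ge1$ has $m<b$, so $s\le2^{1-m}$. It follows that $f_a$ equals $s2^{m-1}$ when all signs at $a$ agree, and is zero otherwise. Thus $\widehat f_a(J)=s$ for $|J|=2$, and $\tau$ is at least $s^3$ times the number of triangles. Each pair within a group is discordant with probability $1/2$. The expected number of triangles is therefore $\lfloor n/b\rfloor\binom b3/8\ge cn\log^2n$. Taking expectations in \eqref{eq:key} and using $(1-1/N)^N\ge1/4$, we obtain
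\[
G(y)-\bbP\{T_n^*\le y\}\ge\frac{cn\log^2n-C\log^{12}n}{N^3}.
\]
This proves (iii).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:det} and Corollary \ref{cor:sbm}}

Apply the last assertion of Lemma \ref{lem:key} to the same graph, with $f_a=\mathbf 1\{|\rho_a|>x\}$. By \eqref{eq:chernoff}, we may take $t=2e^{-x^2/2}$. This gives \eqref{eq:product}.

Now let $x=x_N(y)$, so that $x^2\asymp\log n$, and suppose that $m/\log n\to\infty$. For $p=1/2$, the numbers in Lemma \ref{lem:zs} are
\[
r_k=\sqrt m\,\chi(2k/m-1),\qquad\chi(z)=\sgn(z)\sqrt{\psi(z)}.
\]
By \eqref{eq:psi}, $\chi$ is increasing, is smooth near zero, and satisfies $\chi(z)\ge z$ for $z\ge0$. Let $k$ be the least integer with $r_k>x$. Then $0<2k/m-1\le x/\sqrt m+2/m\to0$. Hence $r_{k-1}\le x<r_k\le r_{k-1}+C/\sqrt m$.

By symmetry, $\pi_m(x)=2\bbP\{\mathrm{Bin}(m,1/2)\ge k\}$. By Lemma \ref{lem:zs}, this lies between $2\bar\Phi(r_k)$ and $2\bar\Phi(r_{k-1})$. Since $|(\log\bar\Phi)'(z)|\le z+1$ for $z\ge0$,
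\[
\pi_m(x)=2\bar\Phi(x)\{1+O(x/\sqrt m)\}.
\]
By \eqref{eq:mills}, the product in \eqref{eq:product} tends to $G(y)$ in probability. Taking expectations proves Theorem \ref{thm:det}.

For Corollary \ref{cor:sbm}, it suffices to treat $\hg=g$, which is pooled. Then $m_{iv}$ is a sum of independent Bernoulli variables with total mean $2\sigma_{iv}^2$, where $\sigma^2_{iv}$ is the sum in \eqref{eq:cond}. Chernoff's bound gives $\bbP\{m_{iv}\le\sigma_{iv}^2\}\le e^{-\sigma_{iv}^2/4}$. A union bound over at most $n^2$ cells shows that $\min m_{iv}/\log n\to\infty$ in probability.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:power} and Corollary \ref{cor:loo}}

Fix $i$ and $\cN$, let $\rho$ be the corresponding deviation, and write $\Delta=\Delta(i,\cN)$. We show that
\begin{equation}\label{eq:cell}
\bbP\{|\rho|\le x\}\le4/(\sqrt\Delta-x)^2\qquad(0\le x<\sqrt\Delta).
\end{equation}
Let $m^+$ and $m^-$ count the nodes $j\in\cN$ with $X_{ij}-Y_{ij}=1$ and $-1$, respectively. Then $\rho^2$ is the maximum over $z\in[-1,1]$ of
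\[
W(z)=2m^+\log(1+z)+2m^-\log(1-z),
\]
with the convention $0\log0=0$. Take $z=(\mu^+-\mu^-)/\mu$. Since $2\mu^\pm=\mu(1\pm z)$, we have $\bbE W(z)=\Delta$. The elementary inequality
\begin{equation}\label{eq:elem}
a\log^2a\le(a-1)^2\qquad(a\ge0)
\end{equation}
and independence across $j$ give
\[
\Var W(z)\le4\mu^+\log^2(1+z)+4\mu^-\log^2(1-z)\le4\mu z^2\le4\Delta .
\]
By Chebyshev's inequality, $\bbP\{W(z)\le x^2\}\le4\Delta/(\Delta-x^2)^2$. This implies \eqref{eq:cell}.

The test based on $T_n^*$ rejects when some $U_{iv}$ is below $1-(1-\alpha)^{1/N}$, which is at least $\alpha/N$. By \eqref{eq:chernoff}, it rejects whenever $L_n^2>2\log(2N/\alpha)$. For fixed $\alpha$ and large $n$, so does the test based on $T_n$. Applying \eqref{eq:cell} to a cell that attains $\Delta(g)$ proves Theorem \ref{thm:power}.

For Corollary \ref{cor:loo}, note that $\hg^{(i)}$ is independent of the $i$th rows of $\cX$ and $\cY$. Under $H_0$, condition on $\hg^{(i)}$ and on the discordant pairs at $i$, and apply \eqref{eq:chernoff}. Summing over all nodes and classes shows that the added rule rejects with probability at most $2n^2n^{-7}\le2/(n^2K^3)$. Theorem \ref{thm:main} now gives the size bound. For the power, condition on $\hg^{(i)}$ and apply \eqref{eq:cell}, with $x^2=14\log n$, to a class that maximizes $\Delta(i,\cN'_{iv})$.\hfill$\square$

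\subsection{Proof of Theorem \ref{thm:lower}}

We use the standard truncated second moment method; see Ingster \& Suslina (2003). For a cell $a$, let $\Lambda_a=d\bbP_a/d\bbP_0$. By \eqref{eq:psi}, $\psi(qz)\le q^2\psi(z)$ for $0\le q\le1$. Thus, for $0<p<1$ and $\delta=zp(1-p)$,
\[
\kl(p+\delta,p)+\kl(p-\delta,p)=p\,\psi(z(1-p))+(1-p)\,\psi(zp)\le p(1-p)\psi(z).
\]
Pairs with $p\in\{0,1\}$ are not perturbed. Summing over the cell gives $\bbE_a\log\Lambda_a\le(\kappa/2)\log N$. By \eqref{eq:elem}, the second moment under $\bbP_a$ of each Bernoulli log-likelihood ratio is at most the corresponding chi-square divergence, which is $z_a^2p(1-p)$. Hence $\Var_a\log\Lambda_a\le2\sigma_a^2z_a^2\le\kappa\log N$.

Let $\kappa<2$, choose $\nu\in(\kappa/2,1)$, and put $\Lambda_a'=\Lambda_a\mathbf 1\{\Lambda_a\le N^\nu\}$. By Chebyshev's inequality, $\bbE_0\Lambda_a'=\bbP_a\{\Lambda_a\le N^\nu\}\to1$ uniformly in $a$. Also, $\bbE_0(\Lambda_a')^2\le N^\nu$.

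Each of the independent vectors $(X_{ij},Y_{ij})$ enters at most two of the $\Lambda_a'$. Consider their orthogonal Hoeffding decompositions. For any nonempty set of node pairs, at most two cells have a nonzero component indexed by that set. Consequently,
\[
\Var_0\Big(\sum_a\Lambda_a'\Big)\le2\sum_a\Var_0\Lambda_a'\le2N^{1+\nu}.
\]
It follows that
\[
\bbE_0\Big|\frac1N\sum_a\Lambda_a-1\Big|\le2\max_a(1-\bbE_0\Lambda_a')+\sqrt{2N^{\nu-1}}\to0 .
\]
So $N^{-1}\sum_a\bbE_a\phi_n\le\bbE_0\phi_n+o(1)$, which proves the first assertion.

Under $\bbP_a$, direct calculation at the cell $a$ gives
\[
\mu^\pm=\sigma_a^2(1\pm z_a+\eta_a),\qquad0\le\eta_a=\sigma_a^{-2}\sum_{j\in\cN_a}\delta_{ij}^2\le\max\delta_{ij}.
\]
The value of $\Delta$ at this cell is $2\sigma_a^2(1+\eta_a)\psi\{z_a/(1+\eta_a)\}$. The function $\psi(z)/z^2$ extends to a positive continuous function on $[0,1]$. So if $\max\delta_{ij}\to0$, this value is $\{\kappa+o(1)\}\log N$, uniformly in $a$. Any other cell contains at most one perturbed pair. Since $\psi(z)\le2|z|$, its value is at most $2|\mu^+-\mu^-|\le2$. This gives the formula for $\Delta(g)$, and Theorem \ref{thm:power} gives the last assertion.\hfill$\square$

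\subsection{Proof of Proposition \ref{prop}}

Condition (a) is clear, and (b) and (c) follow from $b/\log^2n\to\infty$. Put $p=1/4$ and $m=2b$, and consider the $n(K-1)/2\ge N/4$ cells with $g(i)<v$. They involve disjoint sets of node pairs. So the variables $W_{iv}=\sum_{j\in\cN_{iv}}(X_{ij}+Y_{ij})$ are independent and $\mathrm{Bin}(m,p)$.

By Hoeffding's inequality, the following bounds hold simultaneously with probability tending to one. All off-diagonal entries of $\widehat B^x$ and $\widehat B^y$ are within $C\sqrt{\log n}/b$ of $p$. On each of these cells, $\sum_j(X_{ij}-p)$ and $\sum_j(Y_{ij}-p)$ are at most $C\sqrt{b\log n}$ in absolute value. On this event,
\begin{equation}\label{eq:plug}
\Big|\tilde\rho_{iv}-\frac{W_{iv}-mp}{\sqrt{mp(1-p)}}\Big|\le C\sqrt{\frac{\log n}b}=o\big((\log n)^{-1/2}\big).
\end{equation}

Fix $y$, and let $x=x_N(y)$ and $k=\lceil mp+x\sqrt{mp(1-p)}\rceil$. Taylor expansion of $\kl(\cdot,p)$ gives
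\[
r_k^2=x^2-\frac{(1-2p)x^3}{3\sqrt{mp(1-p)}}+O\Big(\frac{x^4}m+\frac x{\sqrt m}\Big).
\]
The error term tends to zero, whereas $x^3/\sqrt m\to\infty$. Thus, for every fixed $y'$, we eventually have $r_k\le x_N(y')$. By Lemma \ref{lem:zs} and \eqref{eq:mills}, $N\bbP\{W_{iv}\ge k\}\to\infty$. By independence, some $W_{iv}$ is at least $k$ with probability tending to one. Then \eqref{eq:plug} gives $\bbP\{\widetilde T_n\ge y-1\}\to1$. Since $y$ is arbitrary, the proof is complete.\hfill$\square$

\end{document}
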